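\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Price of Feedback Loops for Two-Tower Recommenders under
Provider Max-min Fairness with Exposure Caps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A provider-fair recommender learns only from the items it exposes. We ask how much this
feedback loop costs when the click model is a two-tower model whose user and item towers are
both unknown and may be nonlinear. We assume $N$ i.i.d.\ users served in batches of size $T$,
lists of fixed length, hard exposure caps in each batch, and a finite class of at most $e^L$
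models of embedding dimension $d$ that contains the truth. Let $C$ be the largest number of
items owned by one provider, divided by the best attainable max-min fairness value. We show
that shuffling items within providers for a while, training once, and then re-ranking has
regret $O(T+(dCL)^{1/3}N^{2/3})$ against the best re-ranker that knows the click rates. The
bound has no other dependence on the numbers of users, items or providers, and none on the
weight given to fairness. Our main theorem is that it is optimal up to a constant factor, for
example when $d\ge56$, $C\ge2$, $L\ge8\ln N$, $dCL\le N^{1/9}$ and $T\ge N^{5/9}$. When
$T=N^\tau$, $d\to\infty$, $C\ge 2$, $L\ge8\ln N$ and $dCL=N^{o(1)}$, the minimax regret exponent is
$\max\{\tau,\min\{(1+\tau)/2,\,2/3\}\}$. Finally, with one slot, $d=137$ and $T$ of order
$N^{2/3}$, greedy ranking, Thompson sampling and optimism over the model class can all be
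forced into regret $\Omega(N^{3/4})$.
\end{abstract}

\maketitle

\section{Introduction}

A recommendation platform serves providers as well as users. Provider max-min fairness (MMF)
protects the weakest providers by rewarding the smallest normalized exposure accumulated over
a batch of requests, while a cap limits the exposure of each provider~\cite{pmmf,balseiro}.
The click rates that drive this allocation must be learned, and clicks are observed only on
exposed items. The model therefore determines the data on which it will next be trained.

Xu et al.~\cite{ltp} formulated this loop as a batched bandit problem with $N$ users and batch
size $T$. Their method, LTP-MMF, combines matrix factorization, a dual re-ranker and an upper
confidence bound (UCB). Assuming that the embedding estimates converge linearly, they state a
learning regret of order $\sqrt{NT\ln(N/T)}$. They also suggest that any two-tower model and
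any score-based re-ranker could be substituted. This suggestion matters because deployed towers
are usually neural networks. It raises three questions. Can a large market be learned with an
arbitrary two-tower class? How does the cost of learning depend on the batch size? Is optimism
the right way to explore?

General contextual bandit theory is discouraging about the first question. With $m$ items and
a model class $\F$, regret scales as $\sqrt{mN\ln|\F|}$~\cite{agarwal,foster}, and the
two-tower form alone does not remove $m$. Suppose that there is one slot, and that exactly one
of $2N$ items is ever clicked, always. Then $d=1$ and $|\F|=2N$, yet every learner misses a
randomly placed good item with probability at least $1/2$ and loses $N/2$ clicks.

Exposure caps change this. When providers are small, no single hidden item can receive much
traffic. When the model has low rank, an error that matters for a well-spread allocation is
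visible under random exposure. Together these two facts remove $m$ from the regret. One would
then expect an adaptive method to reach the usual rate $\sqrt N$, apart from the cost of one
batch. We prove that this is impossible, already at a constant embedding dimension.

Our contributions are as follows. They assume i.i.d.\ users, hard caps and a finite class
containing the true click rates. The list length is fixed, $L$ bounds $\ln|\F|$, and $C$ is the
size of the largest provider's catalog divided by the best attainable MMF value.

(1) We give an algorithm, Shuffle-MMF, with regret $O(T+(dCL)^{1/3}N^{2/3})$ for every
two-tower class (Theorem~\ref{thm:upper}). It trains once and attains the best possible MMF
value while it explores. It accepts any re-ranker that respects the caps, whose own
suboptimality is simply added.

(2) We prove a lower bound that matches in $T,d,C,L$ and $N$ at once, for $d$ above a
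constant, $dCL$ below a small power of $N$, and sufficiently long batches
(Theorem~\ref{thm:lower}). For growing $d$ this determines the minimax exponent at every batch
size (Corollary~\ref{cor:phase}). Regret grows like $\sqrt{NT}$ up to $T=N^{1/3}$, stays at
$N^{2/3}$ up to $T=N^{2/3}$, and then grows like $T$.

(3) For one slot and a large enough constant $d$, we show that learners which never show a
surely inferior item can be polynomially worse than Shuffle-MMF (Theorem~\ref{thm:optimism}).
These include greedy ranking, Thompson sampling and optimism over the model class.

\section{Related Work}

Provider MMF with known preferences is an instance of regularized online
allocation~\cite{balseiro}, and P-MMF~\cite{pmmf} solves it by dual descent.
LTP-MMF~\cite{ltp} adds learning, and we adopt its objective, caps and batched updates.
Randomly exposed traffic is used in practice to correct feedback bias~\cite{liu}. Our results
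identify a setting in which a fair version of this practice is minimax optimal.

For general reward classes, regression-based contextual bandit algorithms have regret
$\widetilde O(\sqrt{mN\ln|\F|})$~\cite{agarwal,foster}; see~\cite{qin} for a recent unified
treatment. Extensions to budgets and concave fairness objectives~\cite{adl,slivkins,do} keep a
polynomial dependence on $m$ for such classes. This dependence can be avoided if the action
embeddings are known~\cite{zhu}, or if the benchmark must spread the recommendations of
\emph{each user} over many items~\cite{smooth}. Here both towers are unknown and the benchmark
may be fully personalized. Only its total exposures are constrained.

Low-rank bandits with two unknown factors have been studied without
constraints~\cite{jain,jedra} and with capacity or matching constraints~\cite{erginbas,tang}.
These works fit a vector for every user and every item, so their total regret grows with the
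size of the market. Bandit optimal transport~\cite{croissant} also constrains marginals, but
obtains its rates from smoothness of the cost. Our Lemma~\ref{lem:transfer} is a weighted form
of the duality between nuclear and operator norms, which Xi, Yu and Chen~\cite{xi} used for
off-policy evaluation.

An $N^{2/3}$ rate caused by informative but costly actions is known in sparse linear
bandits~\cite{hao}, and optimism is known to neglect such actions~\cite{lattimore}. The same
rate arises in fair division when the constraints themselves must be learned~\cite{procaccia};
our constraints are known. Our hard market draws on three older ideas. Strict convexity
produces many large induced matchings, as in the constructions of Behrend and
Ruzsa--Szemer\'edi~\cite{behrend,rs,ams}. Squaring turns an incidence relation into a
nonnegative low-rank function, as in range searching~\cite{erickson}. A random codebook can be
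hidden from every choice of observations at once, as in the strong soft-covering
lemma~\cite{goldfeld}. Our contribution is to combine them in a market of constant rank where
a recommendation reveals little unless it loses clicks.

\section{Formulation}

We describe the market, the objective for one batch, and the regret over many batches.

\subsection{Multi-Stakeholder Markets and Two-Tower Models}

The sets $\mathcal U$, $\mathcal I$ and $\mathcal P$ of users, items and providers are finite,
and $m=|\mathcal I|$. The nonempty catalogs $\mathcal I_p$, $p\in\mathcal P$, partition
$\mathcal I$, and $p(i)$ is the owner of item $i$. Users are drawn independently from a
distribution $\mathcal D$ with full support. If item $i$ is shown to user $u$, it is clicked
with probability $s(u,i)$, independently of all other clicks. We write $[R]=\{1,\dots,R\}$.

A \emph{two-tower model of dimension $d$} is a function
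$f:\mathcal U\times\mathcal I\to[0,1]$ of the form
$f(u,i)=\langle\phi_f(u),\psi_f(i)\rangle$, where $\phi_f$ and $\psi_f$ are arbitrary maps into
$\mathbb R^d$. Equivalently, $f$ has rank at most $d$. The learner knows a class $\F$ of such
models with $s\in\F$ and $\ln|\F|\le L$, where $L\ge1$. We make no assumption of smoothness,
incoherence or conditioning.

\subsection{Amortized Max-min Fairness with Exposure Caps}

A batch $U=(u_1,\dots,u_T)$ receives an allocation $x\in\{0,1\}^{T\times\mathcal I}$. The
exposure of provider $p$ is $e_p(x)=\sum_t\sum_{i\in\mathcal I_p}x_{ti}$. The allocation is
\emph{feasible} if every user gets exactly $K$ items and $e_p(x)\le\gamma_p$ for every $p$,
where $\gamma_p>0$ is a given cap. For $\lambda\ge0$, its value under a model $f$ is
\[
 V_f(U,x)=\sum_{t,i}x_{ti}f(u_t,i)+\lambda T\,r(x),\qquad
 r(x)=\min_{p}\frac{e_p(x)}{\gamma_p}.
\]
This is $T$ times the objective of~\cite{ltp}.

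Fix a feasible $x^\circ$ that maximizes $r$, and let $r^*=r(x^\circ)\le1$. We assume $r^*>0$,
so a batch is long enough to expose every provider. The \emph{concentration number} of the
market is
\[
 C=\frac{\max_p|\mathcal I_p|}{r^*}.
\]
If the caps nearly add up to $KT$, as in the experiments of~\cite{ltp}, then $r^*$ is close to
one apart from rounding, and $C$ is about the size of the largest catalog. Since $r^*>0$ forces
$|\mathcal P|\le KT$, we always have $m\le CKT$.

\subsection{Batched Bandit and Long-term Regret}

A \emph{rule} $\pi$ is a possibly randomized map from batches to feasible allocations. In the
\emph{offline setting} it sees the whole batch. In the \emph{online setting} the $t$-th list
must be chosen before $u_{t+1},\dots,u_T$ are revealed. All our results hold in both settings.
Let
\[
 J_f(\pi)=\E\,V_f(U,\pi(U)),\qquad \OPT_f=\max_\pi J_f(\pi).
\]
There are $n=N/T$ batches, with $n$ an integer and $N\ge3$. Before batch $j$, the learner
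chooses a rule $\pi_j$ from the users, lists and clicks of the earlier batches. Its regret is
\[
 \Reg=\sum_{j=1}^n\E\,[\OPT_s-J_s(\pi_j)].
\]
In the offline setting, $\OPT_s$ is the expected hindsight optimum used in~\cite{ltp}. In the
online setting it is the value of the best online re-ranker that knows $s$. In both cases a
learner that knows $s$ has zero regret, so regret measures the cost of learning alone.

Fix $\lambda$ and a setting. An \emph{instance} consists of a market, $\mathcal D$ and $\F$,
all known to the learner. The \emph{minimax regret} $\Reg^*$ is the supremum of
$\inf_{\text{learner}}\max_{s\in\F}\Reg$ over instances with the given $N,T,K,d,L$ and
concentration number at most $C$.

\section{Our Approach: Shuffle-MMF}

Shuffle-MMF has three modules, which run one after another. The exploration module collects
data without using a model. The accuracy module fits a model to these data. The fairness module
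re-ranks with that model for the remaining time. All proofs are in the appendix.

\subsection{Exploration Module: Shuffling within Providers}

The \emph{shuffle rule} starts from $x^\circ$. Independently for each position $t$, it applies
a uniformly random permutation of each catalog $\mathcal I_p$ to the $t$-th list. Provider
exposures do not change, so the allocation is feasible and has the best possible MMF value
$r^*$. The rule ignores the users and is therefore online. Item $i$ is shown $KT\nu(i)$ times
per batch in expectation, where $\nu$ is the probability distribution
\begin{equation}\label{eq:nu}
 \nu(i)=\frac{e_{p(i)}(x^\circ)}{KT\,|\mathcal I_{p(i)}|}
 \;\ge\;\frac{\max\{1,\gamma_{p(i)}\}}{CKT}.
\end{equation}
The inequality uses $e_p(x^\circ)\ge\max\{1,r^*\gamma_p\}$. For a function $\Delta$ on
$\mathcal U\times\mathcal I$, write $\|\Delta\|^2=\E\,\Delta(u,i)^2$, where $u\sim\mathcal D$
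and $i\sim\nu$ are independent.

\subsection{Accuracy Module: One Least-Squares Fit}

Let $\hat f\in\F$ minimize the squared error between predictions and clicks on the exposed
items. Unexposed items do not enter the loss.

\begin{lemma}[Estimation Error]\label{lem:ls}
If the shuffle rule has been run on whole batches with $N_0$ users in total, then
$\E\|\hat f-s\|^2\le3L/N_0$.
\end{lemma}

\subsection{Fairness Module: Any Re-ranker that Respects the Caps}

Lemma~\ref{lem:ls} concerns random user--item pairs. A personalized re-ranker uses a tiny
fraction of all pairs, and it tends to select those that the model overestimates. The next
lemma bounds the resulting error.

\begin{lemma}[From Random to Personalized Exposure]\label{lem:transfer}
For all two-tower models $f,f'$ of dimension $d$ and every rule $\pi$,
\[
 |J_f(\pi)-J_{f'}(\pi)|\le KT\sqrt{2dC}\;\|f-f'\|.
\]
\end{lemma}

We call a re-ranker \emph{$\zeta$-optimal} if, given any $f\in\F$, it produces a rule $\pi$
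with $J_f(\pi)\ge\OPT_f-\zeta$. An exact optimizer has $\zeta=0$.

\subsection{Our Algorithm: Shuffle-MMF}

\begin{enumerate}
\item Run the shuffle rule for
$\min\{n,\lceil(6dCL)^{1/3}N^{2/3}/T\rceil\}$ batches.
\item Compute $\hat f$ from these batches.
\item Give $\hat f$ to the re-ranker and use its rule in all remaining batches.
\end{enumerate}

\begin{theorem}[Regret Bound]\label{thm:upper}
For every instance and every $\lambda\ge0$, Shuffle-MMF with a $\zeta$-optimal re-ranker
satisfies
\[
 \Reg\le KT+6K(dCL)^{1/3}N^{2/3}+\frac NT\,\zeta .
\]
\end{theorem}

\begin{remark}[Modularity]
Steps 1 and 2 use neither $\mathcal D$ nor $\lambda$. Every online rule is also an offline
rule. Hence the theorem also bounds the regret of an online system against the hindsight
optimum, with $\zeta$ equal to the re-ranker's per-batch hindsight regret under known click
rates.
\end{remark}

For short batches the market is small, because $m\le CKT$, and a square-root bound is better.
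The next result adapts policy elimination~\cite{dudik,agarwal} to hard caps. It uses
$\mathcal D$ and is not computationally efficient. We need it to complete the minimax picture.

\begin{theorem}[Short Batches]\label{thm:short}
Let $\beta=L+2\ln N$. For every instance there is a learner with
\[
 \Reg=O\big(\sqrt{mKN\beta\ln N}+CKT^2\beta\big)
     =O\big(K\sqrt{CNT\beta\ln N}+CKT^2\beta\big).
\]
\end{theorem}

\section{Lower Bounds}

We now show that more adaptive exploration cannot improve on Shuffle-MMF in large markets. For
an integer $D\ge6$, put
\[
 d_D=\binom{D+3}{2},\qquad \tau_D=\frac{D+2}{3(D-2)}.
\]
Thus $d_8=55$ and $\tau_8=5/9$, and $\tau_D$ decreases to $1/3$ as $D$ grows.

\subsection{Main Result}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
For all integers $K\ge1$ and $D\ge6$ there are $c>0$ and $T_0$, depending only on $K$ and $D$,
with the following property. Let $d>d_D$ and $C\ge2$ be integers, and suppose that $T\ge T_0$,
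$L\ge8\ln N$ and $dCL\le N^{2/(3D-6)}$. Then, for every $\lambda\ge0$:
\begin{enumerate}
\item[(a)] if $T\ge N^{\tau_D}$, then $\Reg^*\ge c\,(dCL)^{1/3}N^{2/3}$;
\item[(b)] if $T\le N^{\tau_D}$, then $\Reg^*\ge c\,\sqrt{N\,T^{(D-2)/(D+2)}}$;
\item[(c)] in both cases, $\Reg^*\ge KT/2$.
\end{enumerate}
Consequently, in case (a), with constants depending only on $K$ and $D$,
\[
 \Reg^*=\Theta\big(T+(dCL)^{1/3}N^{2/3}\big).
\]
\end{theorem}

\begin{remark}[The bound is not caused by delayed updates]
We prove (a) and (b) for a stronger learner that sees all $N$ users in advance and receives
every click immediately. Its regret is $n\,\OPT_s$ minus its expected total value.
\end{remark}

\subsection{Impact of the Batch Size}

\begin{corollary}[Three Regimes]\label{cor:phase}
Fix $K$ and $\tau\in(0,1)$. Let $N\to\infty$ with $T=N^{\tau+o(1)}$, $C\ge2$, $L\ge8\ln N$,
$dCL=N^{o(1)}$ and $d\to\infty$. Then
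\[
 \Reg^*=
 \begin{cases}
 N^{(1+\tau)/2+o(1)}, & \tau\le1/3,\\
 N^{2/3+o(1)}, & 1/3\le\tau\le2/3,\\
 N^{\tau+o(1)}, & \tau\ge2/3.
 \end{cases}
\]
For $\tau>1/3$, the condition $d\to\infty$ can be replaced by $d>d_D$ for some $D\ge6$ with
$\tau_D<\tau$.
\end{corollary}

\begin{remark}
The growth $\sqrt{NT}$ that appears in~\cite{ltp} is thus the right worst-case order for
general two-tower classes of growing dimension only up to $T=N^{1/3}$. Between $N^{1/3}$ and
$N^{2/3}$, longer batches accommodate more providers without raising the regret exponent.
\end{remark}

\subsection{Limits of Optimistic Exploration}

Let $K=1$. Item $i$ is \emph{dominated} for user $u$ if the same provider owns an item $i'$
with $f(u,i')>f(u,i)$ for every $f\in\F$. A learner is \emph{undominated} if it never shows a
dominated item.

Many methods are undominated. Suppose that items are scored by one model in $\F$, by an average
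of such models, or by the maximum over a confidence set contained in $\F$. Suppose also that,
once a provider is selected, its highest-scoring item is shown. Exact optimization and
re-ranking by provider prices both have this property. Then a dominated item is never shown.
This covers greedy ranking, Thompson sampling and optimism over the class.

\begin{theorem}[Undominated Learners]\label{thm:optimism}
For each $D\ge6$ there are $c>0$ and $T_0$ such that, for all $T_0\le T\le N$, there is an
instance with $K=1$, $d=d_D+1$, $C=2$ and $L=8\ln N$ on which every undominated learner has
\[
 \max_{s\in\F}\Reg\ge c\,\sqrt{N\,T_1^{(D-2)/(D+2)}},\qquad
 T_1=\min\{T,\;N^{(D+2)/(D+10)}\}.
\]
\end{theorem}

\begin{remark}
Take $T$ of order $N^{2/3}$. With an exact re-ranker, Shuffle-MMF has regret
$O(N^{2/3}\ln^{1/3}N)$. Undominated learners have regret $\Omega(N^{3/4})$ for $D=14$, that is,
$d=137$, and this exponent tends to $5/6$ as $D$ grows. The theorem does not cover a bonus wide
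enough to promote dominated items. In particular, it makes no claim about the closed-form bonus
of LTP-MMF, which is not defined through $\F$.
\end{remark}

\subsection{Discussion}

In the hard market, users and providers are lattice points. A special item is free to show,
meaning that it loses no clicks under the base model, when its provider and the user differ by
a point $(v,|v|^2)$ of a paraboloid. Each direction $v$ defines a matching of users to
providers. The true model adds a low-rank bonus along a few hyperplanes parallel to the tangent
plane at one hidden $v$.

A tangent plane meets the paraboloid only once, so a free recommendation tests just one
direction. A pair at vertical distance $w$ from the paraboloid tests the directions on a sphere
of squared radius $|w|$, and there are $O(|w|^{D/2-1})$ of them. We make such a pair lose
clicks in proportion to $w^2$, which needs only constant rank. For $D\ge6$ the number of tested
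directions vanishes at least as fast as this loss. Nearly optimal recommendations are therefore
no more informative per lost click than random ones, apart from the single direction that is
tested for free.

The results have several limits. They assume stationary users and a correctly specified class.
If one provider owns a constant fraction of all items, then $C$ is at least of order $m$ and
Theorem~\ref{thm:upper} no longer avoids the catalog size. We have not determined the optimal
dependence on $K$, or the smallest dimension at which the exponent $2/3$ appears.

\section{Conclusion}

Under exposure caps, the cost of learning a two-tower recommender is controlled by the largest
provider's catalog and not by the total number of items. In the large-market regime of
Theorem~\ref{thm:lower}(a), this cost is $\Theta(T+(dCL)^{1/3}N^{2/3})$. A period of max-min
fair random exposure followed by a single training step attains it. In the worst case, attaining
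it requires showing some items that are already known to be inferior.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:ls}}

\begin{proof}
We use the standard exponential-moment argument; see, e.g.,~\cite{zhang}. For a data set, let
$\ell(f)$ be the squared loss of $f$ minus that of $s$, and put $\Delta=f-s$. An exposed pair
with click $c$ contributes $\Delta^2-2\Delta(c-s)$ to $\ell(f)$. Given the users and lists,
Hoeffding's lemma gives
\begin{equation}\label{eq:mgf}
 \E\exp\big(-\Delta^2+2\Delta(c-s)\big)\le e^{-\Delta^2/2}.
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:elem}
 e^{-S/2}\le1-\tfrac13\min\{1,S\}\qquad(S\ge0).
\end{equation}

Let $S_t=\sum_ix_{ti}\Delta(u_t,i)^2\in[0,K]$. Under the shuffle rule these variables are
independent over the $N_0$ users, and $\sum_t\E S_t=N_0K\|\Delta\|^2$. Since
$\min\{1,S_t\}\ge S_t/K$, inequalities \eqref{eq:mgf} and \eqref{eq:elem} give
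\begin{equation}\label{eq:shuffle}
 \E e^{-\ell(f)}\le\prod_t\Big(1-\frac{\E S_t}{3K}\Big)\le e^{-N_0\|f-s\|^2/3}.
\end{equation}
As $\ell(\hat f)\le0$, we obtain
\[
 \E e^{N_0\|\hat f-s\|^2/3}\le\sum_{f\in\F}\E e^{N_0\|f-s\|^2/3-\ell(f)}\le e^L.
\]
Jensen's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}

\begin{proof}
Let $\Delta=f-f'$. The functions $\Delta(u,\cdot)$ span a space of dimension at most $2d$.
Choose an orthonormal basis of this space in $L^2(\nu)$, and let $\psi(i)$ be the vector of
basis values at $i$. Then $\Delta(u,i)=\langle\phi(u),\psi(i)\rangle$ for some $\phi$, with
\[
 \E|\phi(u)|^2=\|\Delta\|^2,\qquad\sum_i\nu(i)|\psi(i)|^2\le2d.
\]
Every feasible $x$ has $\sum_tx_{ti}\le\gamma_{p(i)}\le CKT\nu(i)$, by \eqref{eq:nu}.
Cauchy--Schwarz therefore gives
\[
 \sum_{t,i}x_{ti}|\Delta(u_t,i)|
 \le\Big(\sum_{t,i}x_{ti}|\phi(u_t)|^2\Big)^{1/2}\Big(\sum_{t,i}x_{ti}|\psi(i)|^2\Big)^{1/2}
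 \le\Big(K\sum_t|\phi(u_t)|^2\Big)^{1/2}(2dCKT)^{1/2}.
\]
The right side does not depend on $x$, and its expectation is at most
$KT\sqrt{2dC}\,\|\Delta\|$. The fairness terms cancel in $J_f(\pi)-J_{f'}(\pi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $M=(6dCL)^{1/3}N^{2/3}$, and let $N_0\le M+T$ be the number of users in Step 1. The shuffle
rule maximizes the fairness term, so Step 1 has regret at most $KN_0$. If any batches remain,
then $N_0\ge M$.

Let $\pi_s$ be optimal for $s$, and let $\hat\pi$ be the rule of Step 3. We have
$J_{\hat f}(\hat\pi)\ge J_{\hat f}(\pi_s)-\zeta$. Applying Lemma~\ref{lem:transfer} to both
rules gives
\[
 \OPT_s-J_s(\hat\pi)\le\zeta+2KT\sqrt{2dC}\,\|\hat f-s\|.
\]
By Lemma~\ref{lem:ls}, Step 3 has regret at most $n\zeta+2KN\sqrt{6dCL/M}=n\zeta+2KM$. The
total is at most $KT+3KM+n\zeta$, and $3\cdot6^{1/3}<6$.
\end{proof}

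\subsection{Proof of Theorem~\ref{thm:short}}

\begin{proof}
\textbf{The learner.}
Fix a deterministic optimal rule $\pi_f$ for each $f\in\F$. The learner runs phases
$j=0,1,\dots$ until the horizon ends, starting from $\F_0=\F$. After phase $j$, the set
$\F_{j+1}$ consists of the models in $\F_j$ whose squared loss on that phase is within $\beta$
of the minimum over $\F_j$.

Phase $0$ runs the shuffle rule for $n_0=\lceil6\beta CT\rceil$ batches. Phase $j\ge1$ has
$n_j=2^j$ batches. In each of them the learner draws $f$ from a distribution $q_j$ on $\F_j$
and runs $\pi_f$. Put $\bar x_{ti}(U)=\sum_fq_j(f)\pi_f(U)_{ti}$. We choose $q_j$ to maximize
$\E\sum\ln\bar x_{ti}(U)$, where the sum is over the pairs $(t,i)$ used by $\pi_f(U)$ for some
$f\in\F_j$. There are at most $mT$ such pairs. At the maximum, the derivative towards each
point mass is nonpositive. With $0/0=0$, this says
\begin{equation}\label{eq:design}
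 \E\sum_{t,i}\frac{\pi_f(U)_{ti}}{\bar x_{ti}(U)}\le mT\qquad\text{for all }f\in\F_j.
\end{equation}

\textbf{Surviving models.}
For one batch, let $S_f=\sum_{t,i}x_{ti}(f-s)(u_t,i)^2$. Define $a_0(f)=n_0T\|f-s\|^2/3$ and,
for $j\ge1$, $a_j(f)=n_j\E\min\{1,S_f\}/3$. Here the expectation is over a batch of phase $j$,
given the earlier phases. By \eqref{eq:mgf}--\eqref{eq:shuffle}, the excess loss $\ell_j$ of
phase $j$ satisfies $\E e^{-\ell_j(f)}\le e^{-a_j(f)}$.

By Markov's inequality and a union bound, with probability at least $1-1/N$ we have
$\ell_j(f)\ge a_j(f)-\beta$ for all $f$ and all completed phases. Assume this event. Then $s$
is never removed, and $a_j(f)\le2\beta$ for all $f\in\F_{j+1}$.

\textbf{Removing the truncation.}
Every $f\in\F_1$ has $\|f-s\|^2\le1/(CT^2)$. Let
$Z(u)=\min\{1,K^{-1}\sum_i(f-s)(u,i)^2\}$. By \eqref{eq:nu}, $\E Z\le1/T$. Every allocation has
$S_f\le K\sum_tZ(u_t)$, so
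\[
 \E e^{S_f/K}\le\big(1+(e-1)/T\big)^T\le6.
\]
Hence $\PP(S_f>2K\ln N)\le6/N^2$. Since $S_f\le KT$, for $j\ge1$ and $f\in\F_{j+1}$ a batch of
phase $j$ satisfies
\[
 \E S_f\le2K\ln N\cdot\E\min\{1,S_f\}+\frac{6KT}{N^2}\le\frac{18K\beta\ln N}{n_j}.
\]

\textbf{Summing over phases.}
For $f'\in\F_j$, Cauchy--Schwarz and \eqref{eq:design} give
$|J_f(\pi_{f'})-J_s(\pi_{f'})|\le\sqrt{mT\,\E S_f}$. Taking $f'=f$ and $f'=s$ shows that
\[
 \OPT_s-J_s(\pi_f)\le2\sqrt{18mKT\beta\ln N/n_j}\qquad(f\in\F_{j+1}).
\]
Multiplying by $n_{j+1}=2n_j$ and summing over $n_j\le n$ gives $O(\sqrt{mKN\beta\ln N})$.
Every $\pi_f$ has regret at most $2KT$ per batch, because $|J_f-J_s|\le KT$. Thus phases $0$
and $1$ cost $O(CKT^2\beta)$, and the failure event costs at most $2K$. The second form of the
bound follows from $m\le CKT$.
\end{proof}

\subsection{The Hard Market}\label{app:market}

Fix $K\ge1$ and $D\ge6$. From now on, constants depend only on $K$ and $D$. The construction
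has integer parameters $R,k,Q$ and a real parameter $h\in(0,1/8]$. We assume
\begin{equation}\label{eq:standing}
 P_0:=2^D(D+1)R^{D+2}\le T,\qquad 1\le k\le R^2,\qquad 1\le Q\le N,\qquad L\ge8\ln N.
\end{equation}

\textbf{Users, providers and caps.}
Let $\Omega$ be a set of $\lceil e^{L/2}\rceil$ \emph{keys}. A user is a uniformly random triple
\[
 u=(a,y,\omega)\in[R]^D\times[R^2]\times\{-1,1\}^{\Omega}.
\]
We call $(a,y)$ the user's \emph{type} and $\omega$ the user's \emph{tag}. The providers are
\[
 p=(\kappa,b,z)\in[K]\times[2R]^D\times[(D+1)R^2].
\]
They form $K$ copies, indexed by $\kappa$, of $P_0$ providers each. Provider $p$ owns a
\emph{neutral} item $(p,0)$ and \emph{special} items $(p,1),\dots,(p,Q)$.

In each copy, choose caps in $\{\lfloor T/P_0\rfloor,\lceil T/P_0\rceil\}$ that sum to $T$.
Filling slot $\kappa$ from copy $\kappa$ gives a feasible allocation. Since all caps sum to
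$KT$, every feasible allocation has $r(x)=1$. Thus the concentration number is $Q+1$, and
$\lambda$ has no effect on regret.

\textbf{Base click rates.}
Put
\[
 w(u,p)=z-y-|b-a|^2,\qquad W=(4D+1)R^2,
\]
so that $|w|\le W$. The \emph{cost} $g(u,i)$ is $0$ for a neutral item and $w(u,p)^2/(4W^2)$
for a special item of $p$. The base model is $f_0=\frac12-g$, with values in
$[\frac14,\frac12]$.

\textbf{Hidden patterns.}
For a direction $v\in[R]^D$, define the integer \emph{levels}
\[
 \Lambda_v(u)=y-2\langle v,a\rangle,\qquad
 \Lambda'_v(p)=z-2\langle v,b\rangle+|v|^2.
\]
Expanding the square shows that
\begin{equation}\label{eq:level}
 \Lambda'_v(p)-\Lambda_v(u)=w(u,p)+|b-a-v|^2.
\end{equation}
All user levels lie among the $(2D+1)R^2$ integers in $(-2DR^2,R^2]$. Partition these integers
into
\begin{equation}\label{eq:B}
 B=\lceil(2D+1)R^2/k\rceil\le(4D+2)R^2/k
\end{equation}
blocks of size at most $k$.

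A \emph{pattern} is a triple $\eta=(v,\mathcal B,q)$, where $\mathcal B$ is a block and
$q\in[Q]$. Under $\eta$, user $u$ is \emph{active} if $\Lambda_v(u)\in\mathcal B$. A pair
$(u,i)$ is a \emph{hit} if $u$ is active and $i=(p,q)$ for a provider $p$ with
$\Lambda'_v(p)=\Lambda_v(u)$. The class $\F$ consists of the models
\[
 f_{\eta,\theta}(u,i)=f_0(u,i)+h\,\omega(\theta)\,\one\{(u,i)\text{ is a hit under }\eta\},
\]
where $\eta$ is a pattern and $\theta\in\Omega$. Their values lie in $[\frac18,\frac58]$. Put
$\varepsilon=h/B$.

\begin{lemma}[Properties of the Market]\label{lem:market}
There are constants $A\ge1$ and $c_0>0$ such that the following hold, with $\eta$ and $\theta$
uniform and independent.
\begin{enumerate}
\item[(i)] Every model in $\F$ has rank at most $d_D+k$, and $\ln|\F|\le L$.
\item[(ii)] For every pair $(u,i)$,
\[
 \PP_\eta\big((u,i)\text{ is a hit}\big)\le\frac{A\,(R^{2-D}+g(u,i))}{R^2BQ}.
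\]
\item[(iii)] In both settings,
$\E_{\eta,\theta}\OPT_{f_{\eta,\theta}}\ge KT/2+\lambda T+c_0KT\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For fixed $p$, the function $w=z-|b|^2+2\langle a,b\rangle-(y+|a|^2)$ is affine in the
$D+1$ user features $(a,\,y+|a|^2)$. So every column of $f_0$ is a polynomial of degree at most
two in these features. Such polynomials form a space of dimension $d_D$. The perturbation is a
sum of at most $k$ rank-one functions, one for each level in $\mathcal B$. Finally,
$R^DB\le P_0\le N$, so $|\F|\le N^2|\Omega|\le2N^2e^{L/2}\le e^L$.

(ii) Let $\rho_D(j)$ be the number of vectors in $\mathbb Z^D$ of squared length $j$. Jacobi's
six-square theorem~\cite{grosswald} states that, for $j\ge1$,
\[
 \rho_6(j)=16\sum_{l\mid j}\chi(j/l)\,l^2-4\sum_{l\mid j}\chi(l)\,l^2,
\]
where $\chi$ is the nontrivial character modulo $4$. Hence
$\rho_6(j)\le20(\pi^2/6)j^2\le33j^2$. Each further coordinate has at most $3\sqrt j$ possible
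values, so $\rho_D(j)\le33\cdot3^{D-6}j^{D/2-1}$ for $j\ge1$. Also $\rho_D(0)=1$, and
$\rho_D(j)=0$ for $j<0$.

Neutral items are never hits. For a special item, \eqref{eq:level} shows that the two levels
agree for at most $\rho_D(-w)$ directions $v$. Given such a direction, the block and the item
index are right with probability $1/(BQ)$. Since $D\ge6$,
\[
 |w|^{D/2-1}\le W^{D/2-3}w^2=4W^{D/2-1}g.
\]
Thus $\rho_D(-w)\le1+AR^{D-2}g$ for a constant $A\ge1$. Dividing by $R^DBQ$ proves (ii).

(iii) We describe an online rule that knows $(\eta,\theta)$. The \emph{partner} of type $(a,y)$
in copy $\kappa$ is the provider $(\kappa,\,a+v,\,y+|v|^2)$. It has $w=0$ and the same level as
the user. Distinct types have distinct partners.

Fill slot $\kappa$ as follows. If the user is active, $\omega(\theta)=1$, and the partner has
remaining capacity, show the partner's special item $q$. Its click rate is $\frac12+h$.
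Otherwise, show a neutral item of a provider in copy $\kappa$ with remaining capacity,
preferring providers that are nobody's partner. Its click rate is $\frac12$. The resulting
allocation is feasible.

Let $c_0=2^{-D-4}/(D+1)$, so that $R^{D+2}=16c_0P_0$. Every cap lies between $T/(2P_0)$ and
$2T/P_0$. The partners in one copy therefore have total capacity at most $32c_0T\le T/2$.

Consider a position $t$ with $t-1\le4c_0T$. There are at least $4c_0T$ such positions. Before
position $t$, the other providers have not been exhausted, so a partner's capacity has been
used only by users of its own type. The expected number of earlier users of any given type is
at most $T/(4P_0)$. By Markov's inequality, the partner is available with probability at least
$1/2$, conditionally on the current user. That user is active with probability $1/B$ on average
over $\eta$, and independently has $\omega(\theta)=1$ with probability $1/2$. The expected gain
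over click rate $\frac12$ is thus at least $4c_0T\cdot Kh/(4B)=c_0KT\varepsilon$.
\end{proof}

\subsection{A Pattern Is Invisible Until It Has Been Hit Often}

We now allow the learner to see all $N$ users in advance, and to see the clicks on each list
before choosing the next. Every batch must still be feasible. We may condition on the learner's
internal randomness and so take it to be deterministic. Index the users by $t\in[N]$.

Let $\PP^0$ be the law of the users, lists and clicks under $f_0$. Let $\PP^\eta$ be their law
under $f_{\eta,\theta}$ with $\theta$ uniform. For a pattern $\eta$ and a threshold $H_0>0$, let
$t^*$ be the first time at which the total number of hits shown exceeds $H_0$. Put
$t^*=\infty$ if there is no such time.

\begin{lemma}[Invisibility]\label{lem:hide}
Let $0<\delta\le1/(8K)$, and let $N$ be sufficiently large in terms of $K$ and $\delta$. Suppose
that
\[
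 h^2L\le\delta^2\qquad\text{and}\qquad h^2H_0\le L/(100K).
\]
Let $\mathcal E$ be an event determined by the users, the lists up to time $t^*$, and the clicks
before time $t^*$. Then $\PP^\eta(\mathcal E)\le\PP^0(\mathcal E)+3\delta$.
\end{lemma}

\begin{proof}
Let $\PP'$ be obtained from $\PP^\eta$ by drawing the clicks from $f_0$ at all times $t\ge t^*$.
Then $\PP'(\mathcal E)=\PP^\eta(\mathcal E)$. Let $\PP''$ be obtained from $\PP'$ by replacing
the signs $\omega_t(\theta)$ in the click rates with fresh independent fair signs that the
learner does not see. We compare $\PP'$ with $\PP''$, and then $\PP''$ with $\PP^0$.

Let $j_t$ be the number of hits in list $t$ if $t<t^*$, and let $j_t=0$ otherwise. Then
$j_t\le K$ and $\sum_tj_t\le H_0$, so $\sum_tj_t^2\le KH_0$.

\textbf{Replacing the key by independent signs.}
Condition on all user types. A \emph{transcript} $\xi$ is any sequence of $N$ lists with their
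clicks. It determines the hits and $t^*$ without reference to the tags. There are at most
$(2m)^{KN}$ transcripts, and $m\le2KN^2$.

Given signs $\sigma\in\{-1,1\}^N$, the likelihood ratio of the clicks in $\xi$ relative to
$f_0$ has the form $Z(\xi,\sigma)=\prod_tZ_t(\sigma_t)$. Here $Z_t(\sigma_t)$ is a product of
$j_t$ factors. A clicked hit contributes $1+\sigma_th/f_0$, and an unclicked hit contributes
$1-\sigma_th/(1-f_0)$. Since $h\le1/8$,
\[
 \Big|\ln\frac{Z_t(1)}{Z_t(-1)}\Big|\le j_t\ln\frac{1+4h}{1-4h}\le10hj_t.
\]
Let $\bar Z(\xi)=\E_\sigma Z(\xi,\sigma)$ for uniform $\sigma$. Then
\[
 \frac{\E_\sigma Z(\xi,\sigma)^2}{\bar Z(\xi)^2}
 =\prod_t\Big(1+\tanh^2\Big(\frac12\ln\frac{Z_t(1)}{Z_t(-1)}\Big)\Big)
 \le e^{25Kh^2H_0}\le e^{L/4}.
\]

The average of $M$ independent copies of a nonnegative variable $X$ falls below
$(1-\delta)\E X$ with probability at most $\exp(-M\delta^2(\E X)^2/(2\E X^2))$. This follows
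from Chernoff's method and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. The sign vectors
$(\omega_t(\theta))_{t\le N}$, for $\theta\in\Omega$, are independent and uniform. Moreover,
$|\Omega|e^{-L/4}\ge N^2$. By a union bound over transcripts, the tags satisfy
\begin{equation}\label{eq:cover}
 \frac1{|\Omega|}\sum_{\theta\in\Omega}Z\big(\xi,(\omega_t(\theta))_t\big)
 \ge(1-\delta)\bar Z(\xi)\qquad\text{for every }\xi,
\end{equation}
except with probability $(4KN^2)^{KN}e^{-\delta^2N^2/2}$. This is at most $\delta$ for large $N$.

Fix tags that satisfy \eqref{eq:cover}. A transcript that is inconsistent with the learner has
probability zero under both $\PP'$ and $\PP''$. For a consistent transcript, its probability
under $\PP'$ is its $\PP^0$-probability times the left side of \eqref{eq:cover}. Under $\PP''$
it is its $\PP^0$-probability times $\bar Z(\xi)$. The conditional laws are therefore within
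$\delta$ in total variation. Including the exceptional tags,
$\mathrm{TV}(\PP',\PP'')\le2\delta$.

\textbf{Removing the independent signs.}
Condition on the users, the earlier history and list $t$. For each of its $j_t$ perturbed hits
$i$, let $\alpha_i=h^2/(f_0(1-f_0))\le6h^2$, with $f_0$ evaluated at $(u_t,i)$. The
$\chi^2$-divergence of the click law under $\PP''$ from that under $\PP^0$ equals
\[
 \frac12\prod_i(1+\alpha_i)+\frac12\prod_i(1-\alpha_i)-1
 \le\cosh(6h^2j_t)-1\le36h^4j_t^2,
\]
where we used $6h^2K\le1$. KL divergence is at most $\chi^2$-divergence, so the chain rule gives
\[
 \mathrm{KL}(\PP''\,\|\,\PP^0)\le36Kh^4H_0\le h^2L\le\delta^2.
\]
By Pinsker's inequality, $\mathrm{TV}(\PP'',\PP^0)\le\delta$. Adding the two distances proves
the lemma.
\end{proof}

\subsection{Regret in the Hard Market}

\begin{lemma}[Regret]\label{lem:regret}
There are constants $R_0$ and $c_1>0$ with the following property. Assume \eqref{eq:standing}
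and $R\ge R_0$. Let $\varepsilon>0$ satisfy
\begin{align}
 \varepsilon R^2\sqrt L&\le c_1k,\label{eq:c1}\\
 N\varepsilon^2R^{2-D}&\le c_1kQL,\label{eq:c2}\\
 N\varepsilon^3&\le c_1kQL,\label{eq:c3}
\end{align}
and set $h=\varepsilon B$. Then $h\le1/8$, and every learner has regret at least
$c_0KN\varepsilon/2$ for some $s\in\F$. If the learner never shows an item of positive cost,
condition \eqref{eq:c3} can be omitted.
\end{lemma}

\begin{proof}
Choose a constant $0<\delta\le1/(8K)$ with $(8D+4)\sqrt{5\delta}\le c_0/4$. We take $c_1$ small
and $R_0$ large in terms of $\delta$. Since $N\ge P_0\ge R_0$, this makes $N$ large enough for
Lemma~\ref{lem:hide}. By \eqref{eq:B} and \eqref{eq:c1}, $h^2L\le\delta^2$. In particular,
$\varepsilon\le h\le\delta\le1/8$.

\textbf{Low regret limits the total cost.}
Draw $\eta$ and $\theta$ uniformly. Let $\Gamma$ be the total cost of the items shown, $H$ the
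number of hits shown, and $Y$ the number of active users. Put $G=c_0KN\varepsilon$. The click
rates of the shown items sum to at most $KN/2-\Gamma+hH$. By Lemma~\ref{lem:market}(iii), the
average regret $\mathcal R$ satisfies
\begin{equation}\label{eq:balance}
 \mathcal R\ge G+\E\Gamma-h\,\E H.
\end{equation}
Suppose for a contradiction that $\mathcal R<G/2$. Since $H\le KY$ and $\E Y=N/B$, inequality
\eqref{eq:balance} gives $\E\Gamma\le KN\varepsilon$. Put $\Gamma_0=KN\varepsilon/\delta$, so
that $\PP(\Gamma>\Gamma_0)\le\delta$. For a learner that never pays a positive cost, put
$\Gamma_0=0$ instead.

\textbf{Low cost limits the number of hits.}
Define
\[
 H_0=\frac{A\,(KNR^{2-D}+\Gamma_0)}{\delta R^2BQ}.
\]
By \eqref{eq:B},
\[
 h^2H_0\le\frac{(4D+2)A}{\delta}\cdot\frac{\varepsilon^2(KNR^{2-D}+\Gamma_0)}{kQ}
 \le\frac{L}{100K}.
\]
The last step uses \eqref{eq:c2}, and it uses \eqref{eq:c3} only when $\Gamma_0>0$.

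Let $\mathcal E_\eta$ be the event that $t^*\le N$ and that the lists up to time $t^*$ have
total cost at most $\Gamma_0$. Under $\PP^0$, the interaction is independent of $\eta$. Fix
such an interaction and take its longest initial segment of total cost at most $\Gamma_0$. By
Lemma~\ref{lem:market}(ii), this segment contains at most $\delta H_0$ hits on average over
$\eta$. If $\mathcal E_\eta$ occurs, the segment contains more than $H_0$ hits. Markov's
inequality gives $\E_\eta\PP^0(\mathcal E_\eta)\le\delta$, and Lemma~\ref{lem:hide} gives
$\E_\eta\PP^\eta(\mathcal E_\eta)\le4\delta$. If $H>H_0$ and $\Gamma\le\Gamma_0$, then
$\mathcal E_\eta$ occurs. Therefore
\[
 \PP(H>H_0)\le5\delta.
\]

\textbf{Few hits give little gain.}
For each fixed $\eta$, a user is active with probability at most $k/R^2\le(4D+2)/B$. Indeed,
given $a$, at most $k$ values of $y$ put the level in $\mathcal B$. Thus, given $\eta$, the
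variable $Y$ is binomial with mean at most $\mu=(4D+2)N/B$. Since $\mu\ge1$, we have
$\E Y^2\le\mu^2+\mu\le4\mu^2$. By Cauchy--Schwarz,
\[
 h\,\E H\le hH_0+2hK\mu\sqrt{5\delta}
 =hH_0+(8D+4)\sqrt{5\delta}\,KN\varepsilon\le hH_0+G/4.
\]
Finally, $\Gamma_0\le KN$, so $hH_0\le2AKN\varepsilon/(\delta R^2)\le G/4$ for $R\ge R_0$.
Now \eqref{eq:balance} gives $\mathcal R\ge G/2$, a contradiction.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower}, Corollary~\ref{cor:phase} and
Theorem~\ref{thm:optimism}}

For $T'\le T$, let $R(T')$ be the largest integer $R$ with $2^D(D+1)R^{D+2}\le T'$. For large
$T'$, the number $R(T')^{D+2}$ is at most $T'$ and at least a constant multiple of $T'$. Every
choice of $T'$ below satisfies $T'\ge T_0^{1/3}$, so $R(T')\ge R_0$ when $T_0$ is large. We
write $c_2$ for a sufficiently small positive constant.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $R=R(N^{\tau_D})$, $k=\min\{d-d_D,R^2\}$ and $Q=C-1$. Then $R^{D-2}$ is of order
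$N^{1/3}$, the square $R^2$ is of order $N^{2/(3D-6)}$, and $R^2\le N^{1/6}$. We have
$d\le N^{2/(3D-6)}$ and $d-d_D\ge d/(d_D+1)$. Hence $X=kQL$ is at least a constant multiple of
$dCL$. Also $L\le X\le N^{1/6}$.

Set $\varepsilon=c_2(X/N)^{1/3}$. Then
\[
 \varepsilon R^2\sqrt L\le c_2X^{5/6}N^{-1/6}\le c_2,\qquad
 N\varepsilon^2R^{2-D}=O(c_2^2X^{2/3}),\qquad
 N\varepsilon^3=c_2^3X.
\]
So \eqref{eq:c1}--\eqref{eq:c3} hold. By Lemma~\ref{lem:market}(i), the instance has the
required dimension and class size. Lemma~\ref{lem:regret} gives regret of order
$X^{1/3}N^{2/3}$.

(b) Take $R=R(T)$, $k=Q=1$ and $\varepsilon=c_2\sqrt{R^{D-2}/N}$. Since $T\le N^{\tau_D}$, we
have $R^{D-2}\le N^{1/3}$, $R^2\le N^{1/6}$ and $\varepsilon\le c_2N^{-1/3}$. Together with
$1\le L\le N^{1/6}$, this gives \eqref{eq:c1}--\eqref{eq:c3}. Lemma~\ref{lem:regret} gives
regret of order $\sqrt{NR^{D-2}}$, as claimed.

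(c) Take $K$ providers, each with two items and cap $T$. The concentration number is $2$. In one
model, all first items have click rate $1$ and all second items have click rate $0$. In the
other model the roles are reversed. Both models have rank one and allow $KT$ clicks per batch.
Any rule for the first batch earns $KT/2$ clicks on average over the two models, and the
fairness term is constant. Later batches have nonnegative regret.

The final statement follows from (a), (c) and Theorem~\ref{thm:upper} with $\zeta=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
For $\tau\le1/3$, Theorem~\ref{thm:short} gives the upper bound, because
$2\tau\le(1+\tau)/2$. For each fixed $D$, Theorem~\ref{thm:lower}(b), applied with $C=2$ and $N$
large, gives the lower exponent $\frac12\big(1+\tau\frac{D-2}{D+2}\big)$. Now let $D\to\infty$.
For $\tau>1/3$, choose $D$ with $\tau_D<\tau$, and use Theorem~\ref{thm:upper} together with
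parts (a) and (c) of Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimism}]
Take $R=R(T_1)$, $k=Q=1$ and $\varepsilon=c_2\sqrt{R^{D-2}/N}$. Since $R^{D+10}\le N$, we have
$\varepsilon\le c_2R^{-6}$. Hence
\[
 h=\varepsilon B\le c_2(2D+1)R^{-4}<\frac1{4W^2}.
\]
The quantity $w$ is an integer, so a positive cost is at least $1/(4W^2)$. An item of positive
cost therefore has click rate below $\frac12$ in every model of $\F$, and it is dominated by its
provider's neutral item. An undominated learner never shows such an item, so \eqref{eq:c3} is
not needed.

Condition \eqref{eq:c2} holds because $N\varepsilon^2R^{2-D}=c_2^2$. Condition \eqref{eq:c1}
holds for large $N$ because
\[
 \varepsilon R^2\sqrt L=c_2\sqrt{R^{D+2}L/N}\le c_2\sqrt{8N^{-8/(D+10)}\ln N}.
\]
Lemma~\ref{lem:regret} gives regret of order $\sqrt{NR^{D-2}}$, which is the stated bound.
\end{proof}

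\begin{thebibliography}{99}
\bibitem{agarwal} A. Agarwal, M. Dud\'ik, S. Kale, J. Langford and R. Schapire. Contextual
bandit learning with predictable rewards. AISTATS, 2012.
\bibitem{adl} S. Agrawal, N. Devanur and L. Li. An efficient algorithm for contextual bandits
with knapsacks, and an extension to concave objectives. COLT, 2016.
\bibitem{ams} N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large
induced matchings and their applications. STOC, 2012.
\bibitem{balseiro} S. Balseiro, H. Lu and V. Mirrokni. Regularized online allocation problems:
fairness and beyond. ICML, 2021.
\bibitem{behrend} F. Behrend. On sets of integers which contain no three terms in arithmetical
progression. Proc. Natl. Acad. Sci. USA 32, 1946.
\bibitem{croissant} L. Croissant. Linear bandits beyond inner product spaces, the case of bandit
optimal transport. ICML, 2026. arXiv:2502.07397.
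\bibitem{do} V. Do, E. Dohmatob, M. Pirotta, A. Lazaric and N. Usunier. Contextual bandits with
concave rewards, and an application to fair ranking. ICLR, 2023.
\bibitem{dudik} M. Dud\'ik, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin and
T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.
\bibitem{erginbas} Y. E. Erginbas, S. Phade and K. Ramchandran. Interactive recommendations for
optimal allocations in markets with constraints. arXiv:2207.04143, 2022.
\bibitem{erickson} J. Erickson. Space-time tradeoffs for emptiness queries. SIAM J. Comput. 29,
2000.
\bibitem{foster} D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits
with regression oracles. ICML, 2020.
\bibitem{goldfeld} Z. Goldfeld, P. Cuff and H. Permuter. Semantic-security capacity for wiretap
channels of type II. IEEE Trans. Inf. Theory 62, 2016.
\bibitem{grosswald} E. Grosswald. \emph{Representations of Integers as Sums of Squares}.
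Springer, 1985.
\bibitem{hao} B. Hao, T. Lattimore and M. Wang. High-dimensional sparse linear bandits.
NeurIPS, 2020.
\bibitem{jain} P. Jain and S. Pal. Online low rank matrix completion. ICLR, 2023.
arXiv:2209.03997.
\bibitem{jedra} Y. Jedra, W. R\'eveillard, S. Stojanovic and A. Proutiere. Low-rank bandits via
tight two-to-infinity singular subspace recovery. ICML, 2024. arXiv:2402.15739.
\bibitem{lattimore} T. Lattimore and C. Szepesv\'ari. The end of optimism? An asymptotic
analysis of finite-armed linear bandits. AISTATS, 2017.
\bibitem{liu} D. Liu, P. Cheng, Z. Dong, X. He, W. Pan and Z. Ming. A general knowledge
distillation framework for counterfactual recommendation via uniform data. SIGIR, 2020.
\bibitem{procaccia} A. Procaccia, B. Schiffer and S. Zhang. Honor among bandits: no-regret
learning for online fair division. arXiv:2407.01795, 2024.
\bibitem{qin} H. Qin and C. Zhang. Taming the monster every context: complexity measure and
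unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
\bibitem{rs} I. Ruzsa and E. Szemer\'edi. Triple systems with no six points carrying three
triangles. Colloq. Math. Soc. J\'anos Bolyai 18, 1978.
\bibitem{slivkins} A. Slivkins, K. A. Sankararaman and D. Foster. Contextual bandits with
packing and covering constraints: a modular Lagrangian approach via regression. COLT, 2023.
\bibitem{tang} Z. Tang, W. Chen and K. Xu. Match made with matrix completion: efficient learning
under matching interference. arXiv:2601.06982, 2026.
\bibitem{xi} X. Xi, C. L. Yu and Y. Chen. Matrix estimation for offline reinforcement learning
with low-rank structure. arXiv:2305.15621, 2023.
\bibitem{pmmf} C. Xu, S. Chen, J. Xu, W. Shen, X. Zhang, G. Wang and Z. Dong. P-MMF: provider
max-min fairness re-ranking in recommender system. WWW, 2023.
\bibitem{ltp} C. Xu, X. Ye, J. Xu, X. Zhang, W. Shen and J.-R. Wen. LTP-MMF: towards long-term
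provider max-min fairness under recommendation feedback loops. ACM Trans. Inf. Syst., 2024.
arXiv:2308.05902.
\bibitem{zhang} T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum
information complexity density estimation. Ann. Statist. 34, 2006.
\bibitem{zhu} Y. Zhu, D. Foster, J. Langford and P. Mineiro. Contextual bandits with large
action spaces: made practical. ICML, 2022.
\bibitem{smooth} Y. Zhu and P. Mineiro. Contextual bandits with smooth regret: efficient
learning in continuous action spaces. ICML, 2022.
\end{thebibliography}

\end{document}
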